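# Extremal characteristics of fitted conditional models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional extremes model of Heffernan and Tawn (2004) is applied with estimates of its parameters $(\alpha,\beta)$ and with residuals observed above a threshold. Its coefficient of asymptotic independence $\eta$ has been calculated for residuals that follow their limit distribution. We ask which value of $\eta$ the fitted model delivers. For a class of asymptotically independent distributions, we fit the model to about $n^{1-\theta}$ of $n$ observations and evaluate it at a level with marginal exceedance probability about $n^{-\tau}$. We prove that the fitted coefficient has an explicit limit. For $\tau\ge1$, this limit takes every value in $(\alpha,1]$ as $\theta$ varies, whatever the true $\eta$. For Gaussian and inverted logistic data, joint exceedance probabilities are overestimated by a power of $n$ at low thresholds and underestimated by a power of $n$ at high ones. No choice of parameters gives the correct exponents throughout an open region, and the constraints of Keef et al. (2013) can exclude the true parameters. Finally, we give a modified conditional model that recovers $\eta$.

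## 1 Introduction

Risk assessments in ocean engineering and finance often require the probability that two variables together exceed a level that neither has been seen to reach. A standard tool is the model of Heffernan and Tawn (2004), henceforth the HT model. Let $(X,Y)$ have standard Laplace margins. The model rests on the assumption that, given $X>u$, the residual
$$Z=(Y-\alpha X)/X^\beta$$
becomes independent of $X-u$ as $u\to\infty$, with a non-degenerate limit distribution $H$. To apply it, one chooses $u$, estimates $(\alpha,\beta)$, and attaches the observed residuals to larger values of $X$.

The decay of joint exceedance probabilities is measured by the coefficient of Ledford and Tawn (1996),
$$\eta:=\lim_{v\to\infty}\frac{\log \mathbb P(X>v)}{\log \mathbb P(X>v,\ Y>v)}.\tag{1}$$
Tendijck et al. (2022) calculate $\eta$ for exact versions of the HT model. For Weibull residuals, $\overline H(z)=\exp(-\gamma z^\delta)$, they show that $\delta\ge(1-\beta)^{-1}$ is necessary, and they tabulate the resulting coefficient $\eta_{HT}$. For the inverted logistic distribution they find $\eta_{HT}<\eta$, so the model built from $H$ eventually understates the joint risk. They also note that bounded residuals give the coefficient $\alpha$ when $\alpha>0$.

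Other work treats the conditional distribution near its centre. Fougères and Soulier (2012) estimate conditional limit laws, and Lugrin et al. (2019) derive penultimate corrections. Estimated probabilities of remote sets have been assessed by simulation, for example by Wadsworth and Campbell (2024). We are not aware of any calculation of their asymptotic error.

We therefore ask which value of $\eta$ the *fitted* HT model delivers when the sample size, threshold and target level grow together. In general it is neither $\eta$ nor $\eta_{HT}$. The choice of threshold alone moves it across $(\alpha,1]$. At low thresholds, the error has the opposite sign to that of the limit model.

We use the description of light-tailed samples by limit sets and gauge functions (Davis et al., 1988; Nolde, 2014; Nolde and Wadsworth, 2022), in the large deviation form of de Valk (2016). Margins are treated as known. Our results identify powers of $n$, and do not quantify the lower order factors that also matter in small samples.

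Section 2 derives the rate function of a fitted model and introduces two examples. Section 3 calculates the fitted coefficient and the sign of its error. Section 4 considers other parameter choices and a modified model. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Motivation

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, and put $L=\log n$. Take deterministic thresholds $u_n>0$ with
$$u_n/L\to\theta\in[0,1).$$
The set $I_n=\{i:X_i>u_n\}$ then has $k_n=n^{1-\theta+o_P(1)}$ elements. For parameters $(a,b)$, the residuals are $Z_i^{a,b}=(Y_i-aX_i)/X_i^b$. The fitted model gives a set $B\subseteq(u_n,\infty)\times\mathbb R$ the probability
$$\hat P_n^{a,b}(B)=\frac1{k_n}\sum_{i\in I_n}\int_{u_n}^\infty \mathbf 1\{(x,\ ax+x^bZ_i^{a,b})\in B\}\,\tfrac12e^{-x}\,dx.\tag{2}$$
This is the quantity that the usual simulation algorithm approximates.

For $X$ and $Y$ both to reach a level of order $L$, the relevant residuals are of order $L^{1-\beta}$. Convergence to $H$ does not determine how frequent these are. We therefore make the following assumption throughout.

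**(A)** The pair $(X,Y)$ has a density $f$, and $-t^{-1}\log f(tx,ty)\to g(x,y)$ as $t\to\infty$, uniformly on compact subsets of $[0,\infty)\times\mathbb R$, where $g$ is finite and continuous. For some $\alpha\in[0,1)$, the function $g(1,\cdot)$ is strictly decreasing on $(-\infty,\alpha]$ and strictly increasing on $[\alpha,\infty)$.

The gauge function $g$ is homogeneous of order one. Write $P$ for the law of $(X,Y)$. Integrating $f$ over compact sets, and using $\mathbb P(|X|\vee|Y|>Mt)\le2e^{-Mt}$ outside them, gives for Borel sets $B\subseteq[0,\infty)\times\mathbb R$
$$\inf_{\overline B}g\le\liminf_{t\to\infty}\frac{-\log P(tB)}t\le\limsup_{t\to\infty}\frac{-\log P(tB)}t\le\inf_{B^\circ}g.\tag{3}$$
With the Laplace margins, this implies
$$g(x,y)\ge x\vee|y|,\qquad g(1,\alpha)=1,\qquad \eta^{-1}=\min_{x,y\ge1}g(x,y),\qquad \alpha\le\eta<1.$$
When the HT limit exists, its location parameter is this $\alpha$ (Nolde and Wadsworth, 2022). We consider scale parameters $\beta\in(0,1)$, and from now on set $\delta=(1-\beta)^{-1}$.

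### 2.2 A Laplace approximation for fitted models

For given $(a,b)$, define
$$G_\theta(z)=\inf_{s>\theta}g(s,\ as+s^bz).$$
For $x>0$ and $z=(y-ax)/x^b$, define
$$g_\theta(x,y)=\begin{cases}x+G_\theta(z)-\theta,&G_\theta(z)\le1,\\ \infty,&G_\theta(z)>1.\end{cases}\tag{4}$$
The sample contains about $n^{1-G_\theta(z)}$ exceedances with residual near $L^{1-b}z$, and none if this exponent is negative. The same cut-off is familiar from the random energy model (Derrida, 1981). Below, "with high probability" means with probability tending to one.

**Proposition 1.** *Let $(a,b)\in\mathbb R^2$, with $b>0$ if $\theta=0$. Let $B\subseteq[x_0,\infty)\times\mathbb R$ be a Borel set, where $x_0>\theta$, and let $m\in\mathbb R$.*

*(i) If $m>\inf_{B^\circ}g_\theta$, then $(a,b)$ has a neighbourhood $V$ such that, with high probability, $\hat P_n^{a',b'}(LB)\ge n^{-m}$ for all $(a',b')\in V$.*

*(ii) If $m<\inf_{\overline B}g_\theta$, the same holds with $\hat P_n^{a',b'}(LB)\le n^{-m}$.*

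The bounds are uniform over $V$, so they apply when the parameters are estimated from the same data.

### 2.3 Examples

Our first example is the inverted logistic distribution with parameter $\xi\in(0,1)$. On exponential margins, its joint survival function is $\exp\{-(x^{1/\xi}+y^{1/\xi})^\xi\}$. It has $(\alpha,\beta,\eta)=(0,\,1-\xi,\,2^{-\xi})$ and, with $y_\pm=\max(\pm y,0)$,
$$g(x,y)=\big(x^{1/\xi}+y_+^{1/\xi}\big)^\xi+y_-/\xi .$$
Our second example is the Gaussian copula with correlation $\rho\in(0,1)$. It has $(\alpha,\beta,\eta)=(\rho^2,\,1/2,\,(1+\rho)/2)$ and
$$g(x,y)=x+\frac{\big(\operatorname{sgn}(y)\sqrt{|y|}-\rho\sqrt x\big)^2}{1-\rho^2}.$$
The Appendix verifies that both satisfy (A), and also conditions (M) and (R) below.

## 3 Fitted Heffernan-Tawn model

Let $(\hat\alpha,\hat\beta)$ be estimators, and take target levels $v_n$ with $v_n/L\to\tau\in(\theta,\infty)$. The fitted counterpart of (1) is
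$$\hat\eta_n=\frac{\log\mathbb P(X>v_n)}{\log\hat p_n},\qquad \hat p_n=\hat P_n^{\hat\alpha,\hat\beta}\{(v_n,\infty)^2\}.$$
In this section, $G_\theta$ is formed with $(a,b)=(\alpha,\beta)$. For $\theta>0$, let $z_\theta$ be the positive root of $G_\theta(z)=1$. For $z\ge0$, let
$$x_*(\tau,z)=\inf\{x\ge\tau:\ \alpha x+x^\beta z\ge\tau\}.$$

**Proposition 2.** *Suppose that $(\hat\alpha,\hat\beta)\to(\alpha,\beta)$ in probability. Then $\hat\eta_n\to\eta(\theta,\tau):=\tau/\Psi(\theta,\tau)$ in probability, where $\Psi(0,\tau)=\tau$ and, for $\theta>0$,*
$$\Psi(\theta,\tau)=\min_{0\le z\le z_\theta}\{x_*(\tau,z)+G_\theta(z)-\theta\}.\tag{5}$$
*For each $\tau\ge1$, the function $\theta\mapsto\eta(\theta,\tau)$ is continuous on $[0,1)$, equals $1$ at $\theta=0$, and tends to $\alpha$ as $\theta\uparrow1$. In particular, it takes every value in $(\alpha,1]$.*

In terms of probabilities,
$$\frac{\hat p_n}{\mathbb P(X>v_n,\ Y>v_n)}=n^{\tau\{1/\eta-1/\eta(\theta,\tau)\}+o_P(1)}.$$
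The case $\theta=0$ includes $k_n\approx n/\log n$, which meets the usual requirements $k_n\to\infty$ and $k_n/n\to0$. Here the fitted coefficient tends to $1$, although $\eta<1$. The margin of $Y$ is lost too. Since $g_0(x,y)=x$, Proposition 1 gives the event $\{Y>v_n\}$ fitted probability $n^{-o_P(1)}$, whereas its true probability is $n^{-\tau+o(1)}$.

To find the sign of the error at every threshold, define for $r>0$
$$\psi(r)=g(1,\alpha+r)-1,\qquad \gamma(r)=\psi(r)/r^\delta,$$
and consider the following condition.

**(M)** The function $\gamma$ is strictly decreasing, and $\gamma_0:=\gamma(0+)$ is finite.

No other form of monotonicity is possible, because $\psi$ grows linearly and so $\gamma(r)\to0$ as $r\to\infty$. In both examples, $-\log\overline H(z)\sim\gamma_0z^\delta$. For the exact model with this tail, the coefficient of Tendijck et al. (2022, Table 1) can be written as
$$\eta_{HT}^{-1}=\min_{c\ge1}\{c+\gamma_0(1-\alpha c)_+^\delta\, c^{1-\delta}\}.\tag{6}$$
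We take (6) as the definition of $\eta_{HT}$ under (M).

Put $\Gamma(s,z)=z^\delta\gamma(zs^{\beta-1})$, which increases strictly in $s$ to $\Gamma(\infty,z)=\gamma_0z^\delta$. At a point with $x>\theta>0$ and residual $z\in(0,z_\theta]$, the three rate functions are
$$\underbrace{x+\Gamma(\theta,z)}_{\text{fitted model}}\ <\ \underbrace{x+\Gamma(x,z)}_{\text{true distribution}}\ <\ \underbrace{x+\Gamma(\infty,z)}_{\text{limit model}}.\tag{7}$$
Thus the tail of the residual becomes lighter as $X$ grows. The fitted model freezes this tail at the threshold, while the limit model freezes it at infinity. The fitted model therefore overstates the risk until it runs out of observed residuals.

**Proposition 3.** *Assume (M).*

*(i) We have $\alpha<\eta_{HT}<\eta$.*

*(ii) The limit $\eta(\theta,\tau)$ is strictly decreasing in $\theta$. Hence, for each $\tau\ge1$, exactly one $\theta$ gives $\eta(\theta,\tau)=\eta$.*

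*(iii) Let $0<\theta<\eta$. The equation $x_*(\tau,z_\theta)+1-\theta=\tau/\eta$ has a largest root $\tau^*$, and $\tau^*>\eta$. Moreover,*
$$\eta(\theta,\tau)>\eta\ \text{ for }\theta<\tau<\tau^*,\qquad \eta(\theta,\tau)<\eta\ \text{ for }\tau>\tau^*.$$

*(iv) Let $\theta\ge\eta$. If $g(1,1)=1/\eta$ and $\alpha+\beta(1-\alpha)\le\eta$, as in both examples, then $\eta(\theta,\tau)<\eta$ for all $\tau>\theta$.*

Part (iii) includes $\theta<\tau<\eta$. At such levels the expected number of joint exceedances diverges, so their relative frequency has vanishing relative error. The HT estimate is nevertheless too large by a power of $n$.

Proposition 2 assumes consistent estimators. We now check this for the standard ones, under a smoothness condition on $\mu(x)=\mathbb E(Z\mid X=x)$ and $\sigma^2(x)=\operatorname{Var}(Z\mid X=x)$.

**(R)** For large $x$, $\mathbb E(Z^4\mid X=x)$ is bounded, $\sigma^2(x)$ is bounded away from zero, and $\mu$ and $\sigma^2$ are differentiable with derivatives $o(1/x)$.

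**Proposition 4.** *Assume (R) and $u_n\to\infty$. Let $(\hat\alpha,\hat\beta)\in[-1,1]^2$ maximise the likelihood of the $Y_i$ given the $X_i$, $i\in I_n$, under the working assumption that the residuals are Gaussian with unknown mean and variance. Then $(\hat\alpha,\hat\beta)\to(\alpha,\beta)$ in probability.*

For the two examples, our results therefore describe the whole procedure, including parameter estimation. Table 1 gives the limits in closed form.

| | Inverted logistic | Gaussian |
|---|---|---|
| $z_\theta$ | $(\theta^{1-1/\xi}-\theta)^\xi$ | $2\rho\sqrt{(1-\rho^2)(1-\theta)}+(1-\rho^2)(1-\theta)/\sqrt\theta$ |
| $1/\eta(\theta,\tau)$, $\tau\le\tau_1$ | $1+\dfrac{(1+t)^\xi-1}{t}$ | $1+\dfrac{\big(\sqrt{\rho^2+(1-\rho^2)\sqrt t}-\rho\big)^2}{(1-\rho^2)\,t}$ |
| $1/\eta(\theta,\tau)$, $\tau>\tau_1$ | $\Big(\dfrac{\tau}{\tau_1}\Big)^{\xi/(1-\xi)}+\dfrac{1-\theta}\tau$ | $\dfrac{4\tau}{\big(z_\theta+\sqrt{z_\theta^2+4\rho^2\tau}\big)^2}+\dfrac{1-\theta}\tau$ |

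**Table 1** Limits for the fitted model when $\tau>\theta>0$, with $t=\tau/\theta$ and $\tau_1=\{z_\theta/(1-\alpha)\}^\delta$.

The expression $1+\{(1+t)^\xi-1\}/t$ equals $1/\eta$ at $t=1$, and tends to $1+\xi=1/\eta_{HT}$ as $t\to0$. The limit model thus corresponds formally to a threshold far above the target level. Extrapolation has $t>1$ and moves the coefficient the other way. Table 2 evaluates the limits for the example studied by Tendijck et al. (2022).

| $\theta$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|---|
| $\eta(\theta,1)$ | 1 | 0.884 | 0.841 | 0.810 | 0.785 | 0.510 |
| $\eta(\theta,2)$ | 1 | 0.913 | 0.874 | 0.841 | 0.620 | 0.364 |

**Table 2** Inverted logistic distribution with $\xi=0.35$, for which $\eta=0.785$ and $\eta_{HT}=0.741$.

## 4 Modified Heffernan-Tawn models

One might hope to offset the error by using parameters other than $(\alpha,\beta)$. This can succeed throughout a region only if $g$ somewhere has the form
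$$g(x,y)=x+\kappa\,x^{1-d}\,|y-ax|^d,\qquad a\in\mathbb R,\ \kappa\ge0,\ d>0.\tag{8}$$
With $d=(1-b)^{-1}$, this is the rate function of the Weibull model at the boundary of the condition of Tendijck et al. (2022, Proposition 3).

**Proposition 5.** *Let $\theta>0$, let $K\subset\mathbb R\times(-\infty,1]$ be compact, and let $U\subseteq(\theta,\infty)\times(0,\infty)$ be open and non-empty. Suppose that $g$ does not have the form (8) on any open disc in $U$. Then there are discs $B_1,\dots,B_J\subset U$ and $\varepsilon>0$ such that, with high probability,*
$$\inf_{(a,b)\in K}\ \max_{j\le J}\ \left|\log\frac{\hat P_n^{a,b}(LB_j)}{P(LB_j)}\right|\ge\varepsilon\log n.$$
*The supposition holds for every $U$ if $g(1,\cdot)$ is real analytic and not affine on $(0,\infty)$, as in both examples.*

This covers every method of estimation with values in $K$, including constrained ones. Keef et al. (2013) require, among other things, that the fitted conditional quantiles do not exceed those of the fit with $(a,b)=(1,0)$, for all $x$ beyond a level chosen above the data. For the highest quantile, the requirement reads
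$$ax+x^b\max_{i\in I_n}Z_i^{a,b}\le x+\max_{i\in I_n}(Y_i-X_i).\tag{9}$$

**Proposition 6.** *Let $x_n/L\to\nu\in(0,\infty)$ in probability. Suppose that $\theta=0$, or that $\alpha\nu+\nu^\beta z_\theta>\nu+1-\theta$; the latter holds for all small $\theta>0$. Then $(\alpha,\beta)$ has a neighbourhood in which, with high probability, no point satisfies (9) at $x=x_n$.*

An estimator subject to this constraint is then inconsistent. For instance, a level just above the sample maximum has $\nu=1$. With $\xi=0.35$ and $\theta=1/4$, we have $z_\theta\approx2.45>1.75$.

The coefficient $\eta$ can be recovered by changing the way the fit is carried beyond the threshold. We borrow the scaling of log-probabilities along rays from Wadsworth and Tawn (2013) and de Valk (2016), and apply it to the conditional distribution. Let
$$Q_n(w)=k_n^{-1}\,\#\{i\in I_n:\ \hat\alpha u_n+u_n^{\hat\beta}Z_i^{\hat\alpha,\hat\beta}>wu_n\}$$
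be the fitted survival function of $Y/X$ at $X=u_n$. Keep the Laplace density for $X$, and for $x\ge u_n$ set
$$\tilde P_n(Y>y\mid X=x)=Q_n(y/x)^{x/u_n}.\tag{10}$$
This is a valid conditional distribution. It has no new parameters and agrees with the HT fit at the threshold. Let $\tilde\eta_n$ be the analogue of $\hat\eta_n$ for model (10).

**Proposition 7.** *Assume (M), $0<\theta<1/g(1,1)$, and $(\hat\alpha,\hat\beta)\to(\alpha,\beta)$ in probability. Then $\tilde\eta_n\to\eta$ in probability for every sequence $v_n\ge u_n$.*

## Appendix A Proofs

For $p=(s,w)$ with $s>0$, write $T_{a,b}(x;p)=ax+(x/s)^b(w-as)$. This is continuous in all its arguments and homogeneous of order one in $(x,p)$. With $p_i=(X_i,Y_i)/L$, equation (2) becomes
$$\hat P_n^{a,b}(LB)=\frac1{k_n}\sum_{i\in I_n}\int_{u_n/L}^\infty\mathbf 1\{(x,T_{a,b}(x;p_i))\in B\}\,\frac L2\,n^{-x}\,dx.\tag{11}$$
The count $N_n(C)=\#\{i\le n:p_i\in C\}$ is binomial with mean $nP(LC)$. By (3) and the inequalities of Markov and Chebyshev, for each $\varepsilon>0$ we have with high probability
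$$\begin{aligned}N_n(C)&\le n^{1-\inf_Cg+\varepsilon}&&\text{for closed }C,\\ N_n(C)&\ge n^{1-\inf_Cg-\varepsilon}&&\text{for open }C\text{ with }\inf\nolimits_Cg<1.\end{aligned}\tag{12}$$
The sublevel sets of $g$ are compact. Hence a closed set on which $g>1$ contains no $p_i$, with high probability.

Since $g(s,w)\ge s$, the infimum defining $G_\theta(z)$ for $\theta>0$ is a minimum over $s\ge\theta$, and $s$ can be restricted to a compact range locally uniformly in $(\theta,z)$. So $G_\theta(z)$ is jointly continuous for $\theta>0$, and $g_\theta$ is lower semicontinuous. If $b>0$, continuity of $g$ at the origin gives $G_0=0$, and $G_\theta(z)\to0$ as $\theta\downarrow0$ for each $z$.

***Proof of Proposition 1.*** (i) Choose $(x,y)\in B^\circ$ with $g_\theta(x,y)<m$, and let $z$ be its residual. We claim that some $p=(s,w)$ satisfies
$$s>\theta,\qquad g(p)<1,\qquad x+g(p)-\theta<m,\qquad (x,T_{a,b}(x;p))\in B^\circ.$$
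If $G_\theta(z)<1$, this follows from the definition of $G_\theta$.

If $G_\theta(z)=1$, then $\theta>0$ and the minimum is attained at some $p_0=(s_0,w_0)$. The last two conditions hold near $p_0$, so it suffices to approximate $p_0$ by points satisfying the first two. If $s_0>\theta$, move $p_0$ towards the origin. If $s_0=\theta$, then $w_0\ne\alpha\theta$, because $g(\theta,\alpha\theta)=\theta<1$. Moving $w_0$ slightly towards $\alpha\theta$ makes $g<1$ by (A), and we then increase $s_0$ slightly. This proves the claim.

By continuity, there are $h>0$, $\theta'>\theta$, an open set $C\subset\{s>\theta'\}$ containing $p$, and a neighbourhood $V$ of $(a,b)$ such that
$$(x',T_{a',b'}(x';p'))\in B\quad\text{for }x'\in[x,x+h],\ p'\in C,\ (a',b')\in V.$$
For large $n$, every $p_i\in C$ comes from an exceedance. By (11) and (12), uniformly over $V$,
$$\hat P_n^{a',b'}(LB)\ge\frac{N_n(C)}{2k_n}\,n^{-x}(1-n^{-h})\ge n^{-\{x+g(p)-\theta\}+o_P(1)}.$$
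This proves (i).

(ii) If $\theta=0$, then $g_0(x,y)=x$ and the bound follows directly from (11). Let $\theta>0$, and choose $\varepsilon>0$ with $m':=m+4\varepsilon<\inf_{\overline B}g_\theta$.

The set $S=\{p:s\ge\theta,\ g(p)\le1\}$ is compact. For $p\in S$, put $m_p=m'+\theta-g(p)$. If $x_0\le x\le m_p$, then
$$g_\theta(x,T_{a,b}(x;p))\le x+g(p)-\theta\le m',$$
so this compact, possibly empty, arc misses $\overline B$. The same is true for all $p'$ in a closed disc $C_p$ about $p$ and all parameters in a neighbourhood $V_p$ of $(a,b)$. Shrink $C_p$ so that $g\ge g(p)-\varepsilon$ on it. With high probability, and uniformly over $V_p$, the points in $C_p$ contribute to (11) at most
$$k_n^{-1}N_n(C_p)\,n^{-m_p}\le n^{-m'+3\varepsilon}=n^{-m-\varepsilon}.$$

Cover $S$ by the interiors of finitely many $C_p$. Let $O$ be the union of these interiors, and $V$ the intersection of the corresponding $V_p$. The compact set $\{g\le1\}\setminus O$ lies in $\{s<\theta'\}$ for some $\theta'<\theta$. Thus $g>1$ on the closed set $\{s\ge\theta'\}\setminus O$, and with high probability $p_i\in O$ for all $i\in I_n$. Summing over the discs proves (ii). $\square$

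***Proof of Proposition 2.*** Let $0<\theta\le1$. By (A), $G_\theta$ is strictly increasing on $[0,\infty)$. Also $G_\theta(0)=\theta$ and $G_\theta(z)\ge\theta^\beta z$. Hence $z_\theta$ is well defined and continuous in $\theta$, with $z_1=0$.

The function $x_*$ is continuous with values in $(0,\infty]$, and is infinite only if $\alpha=z=0$. So (5) defines a continuous function on $(0,1]\times(0,\infty)$. It is finite for $\theta<1$, and $\Psi(1,\tau)=\tau/\alpha$, read as $\infty$ if $\alpha=0$.

A point of $[\tau,\infty)^2$ with negative residual has $x\ge x_*(\tau,0)$, and $G_\theta\ge\theta$ everywhere. Negative residuals can therefore be ignored in minimising (4), which gives
$$\inf_{[\tau,\infty)^2}g_\theta=\Psi(\theta,\tau).$$
This also holds for $\theta=0$. Now enclose $(v_n/L,\infty)^2$ between the quadrants with corners at $\tau\pm\varepsilon$. Proposition 1 and continuity in $\tau$ give $-L^{-1}\log\hat p_n\to\Psi(\theta,\tau)$ in probability, which is the first assertion.

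It remains to check continuity at $\theta=0$. Take $z=(1-\alpha)\tau^{1-\beta}$, so that $x_*(\tau,z)=\tau$. For small $\theta$ we have $z<z_\theta$, and then $\tau\le\Psi(\theta,\tau)\le\tau+G_\theta(z)\to\tau$. $\square$

***Proof of Proposition 3.*** Since $(1-\beta)\delta=1$, homogeneity gives for $z>0$
$$g(s,\alpha s+s^\beta z)=s+s\,\psi(zs^{\beta-1})=s+\Gamma(s,z).$$
This increases in $s$ by (M). Hence $G_\theta(z)=\theta+\Gamma(\theta,z)$, which proves (7).

(i) If $\alpha>0$, the function minimised in (6) equals $c$ for $c\ge1/\alpha$ and has derivative $1$ at $1/\alpha$. So, for every $\alpha\in[0,1)$, the minimiser satisfies $\alpha c<1$, and $\eta_{HT}>\alpha$. The point $(c,1)$ has positive residual $z$, so
$$\eta^{-1}\le g(c,1)<c+\gamma_0z^\delta=\eta_{HT}^{-1}.$$

(ii) Any minimiser $z$ in (5) is positive. For $\alpha=0$ this is clear. For $\alpha>0$, the function $x_*(\tau,\cdot)$ has negative derivative at $0$, while $\Gamma(\theta,z)\le\gamma_0z^\delta=o(z)$.

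If $0<\theta'<\theta$, then $G_{\theta'}(z)<1$ and $\Gamma(\theta',z)<\Gamma(\theta,z)$. Hence $\tau<\Psi(\theta',\tau)<\Psi(\theta,\tau)$. The second statement follows from Proposition 2 and $\alpha<\eta<1$.

(iii) We have $x_*(\tau,z)=z^\delta x_*(\tau z^{-\delta},1)$. Put $F(q)=q/\eta-x_*(q,1)$. Then
$$\frac\tau\eta-\Psi(\theta,\tau)=\max_{0<z\le z_\theta}D(\tau,z),\qquad D(\tau,z)=z^\delta\{F(\tau z^{-\delta})-\gamma(z\theta^{\beta-1})\}.\tag{13}$$
The sign of (13) is that of $\eta(\theta,\tau)-\eta$. The function $x_*(\cdot,1)$ is the maximum of the identity and the inverse of the strictly concave increasing map $x\mapsto\alpha x+x^\beta$. So $F$ is concave. Also $F(q)\to-\infty$ as $q\to\infty$, because $\alpha<\eta$.

First let $\theta<\tau\le\eta$. Let $(x,y)$ minimise $g$ over $[\tau,\infty)^2$, so that $g(x,y)=\tau/\eta\le1$. Its residual $z$ is positive, since $\alpha x\le\alpha\tau/\eta<y$. As $x>\theta$, we have $G_\theta(z)<g(x,y)\le1$, so $z<z_\theta$. Moreover,
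$$x_*(\tau,z)+\Gamma(\theta,z)<x+\Gamma(x,z)=\tau/\eta.$$
Thus $D(\tau,z)>0$.

Let $z'<z_\theta$ be the residual just obtained for $\tau=\eta$. Put $q'=\eta (z')^{-\delta}$ and $\gamma_*=\gamma(z_\theta\theta^{\beta-1})=(1-\theta)z_\theta^{-\delta}$. Then
$$F(q')>\gamma(z'\theta^{\beta-1})>\gamma_*.$$
By concavity, there is $q^*>q'$ with $F>\gamma_*$ on $[q',q^*)$ and $F<\gamma_*$ on $(q^*,\infty)$. So $\tau^*=z_\theta^\delta q^*$ is the stated largest root, and $\tau^*>\eta$. Three ranges remain.

- If $\eta\le\tau\le z_\theta^\delta q'$, take $z=(\tau/q')^{1/\delta}\in[z',z_\theta]$. Then $D(\tau,z)>0$ by (M).
- If $z_\theta^\delta q'<\tau<\tau^*$, then $D(\tau,z_\theta)>0$.
- If $\tau>\tau^*$, every $z\in(0,z_\theta]$ has $F(\tau z^{-\delta})<\gamma_*\le\gamma(z\theta^{\beta-1})$. So (13) is negative.

(iv) Let $q_1=(1-\alpha)^{-\delta}$, so that $x_*(q_1,1)=q_1$. Beyond $q_1$, the function $x_*(\cdot,1)$ is strictly convex, with initial slope $\{\alpha+\beta(1-\alpha)\}^{-1}\ge1/\eta$. Hence, for $q>q_1$,
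$$F(q)<F(q_1)=(1/\eta-1)q_1=\gamma(1-\alpha).$$
Since $\psi(z_\theta\theta^{\beta-1})=1/\theta-1\le\psi(1-\alpha)$, every $z\in(0,z_\theta]$ has $z\theta^{\beta-1}\le1-\alpha$. For $\tau>\theta$, this gives $\tau z^{-\delta}>q_1$ and $\gamma(z\theta^{\beta-1})\ge\gamma(1-\alpha)$. So (13) is negative. $\square$

***Proof of Proposition 4.*** Write $u=u_n$ and $k=k_n$. Let $\operatorname{av}$ and $\operatorname{var}$ denote the empirical mean and variance over $I_n$. Let $X_\circ$ be the geometric mean of the exceedances, and put $\ell_i=\log(X_i/X_\circ)$, so that $\operatorname{av}\ell_i=0$. Profiling out the working mean and variance shows that $(\hat\alpha,\hat\beta)$ minimises
$$W(a,b)=\operatorname{var}\big(Z_ie^{h\ell_i}+Ae^{(1-b)\ell_i}\big),\qquad h=\beta-b,\quad A=(\alpha-a)X_\circ^{1-\beta},$$
where $Z_i=Z_i^{\alpha,\beta}$.

Given $I_n$, the excesses $E_i=X_i-u$ are independent standard exponentials. With high probability $\operatorname{av}E_i\le2$. For $u\ge2$, this implies
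$$|\ell_i|\le(2+E_i)/u,\qquad e^{|\ell_i|}\le e(1+E_i),\qquad |A|\le2eu.\tag{14}$$
With high probability, each of the groups $\{E_i\le1\}$ and $\{2\le E_i\le3\}$ contains a fixed positive fraction of $I_n$. On these groups $|\ell_i|\le5/u$, and values of $\ell_i$ from different groups differ by at least $1/(2u)$. So there is $c>0$ such that, with high probability, for all $b\in[-1,1]$,
$$\operatorname{av}(e^{2h\ell_i}-1-2h\ell_i)\ge ch^2u^{-2},\qquad \operatorname{var}(e^{(1-b)\ell_i})\ge c(1-b)^2u^{-2}.\tag{15}$$

Write $\mu_i=\mu(X_i)$, $\sigma_i^2=\sigma^2(X_i)$ and $\epsilon_i=Z_i-\mu_i$. Let $\zeta_i$ be one of $\epsilon_i$, $\mu_i\epsilon_i$ or $\epsilon_i^2-\sigma_i^2$. Given the $X_i$, these variables are independent and centred, with bounded variances. For $R(q)=\operatorname{av}(\zeta_ie^{q\ell_i})$, conditional second moments and (14) give
$$\sup_{|q|\le4}|R(q)|\le|R(0)|+\int_{-4}^4|R'(q)|\,dq=O_P(k^{-1/2}).$$
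Put $M_i=\mu_ie^{h\ell_i}+Ae^{(1-b)\ell_i}$. Expanding the variance yields, uniformly on $[-1,1]^2$,
$$W(a,b)=\operatorname{var}(M_i)+\operatorname{av}(\sigma_i^2e^{2h\ell_i})+O_P(uk^{-1/2}).$$
The remainder is $o_P(u^{-2})$, because $\theta<1$.

By (R), $|\mu_i-\mu(X_\circ)|+|\sigma_i^2-\sigma^2(X_\circ)|\le o(1)|\ell_i|$ uniformly in $i$. Hence $\operatorname{var}(\mu_i)$ and $\operatorname{av}(\sigma_i^2\ell_i)$ are $o_P(u^{-2})$. From now on, evaluate $h$, $A$ and $M_i$ at the estimator. The inequality $W(\hat\alpha,\hat\beta)\le W(\alpha,\beta)$ becomes
$$\operatorname{var}(M_i)+\operatorname{av}\{\sigma_i^2(e^{2h\ell_i}-1-2h\ell_i)\}\le o_P(u^{-2}).$$
Both terms are non-negative. The first bound in (15) gives $h\to0$, that is, $\hat\beta\to\beta$.

Finally, (14) gives $\operatorname{var}(\mu_ie^{h\ell_i})\le\operatorname{av}\{\mu_ie^{h\ell_i}-\mu(X_\circ)\}^2=O_P(u^{-2})$. Therefore $A^2\operatorname{var}(e^{(1-\hat\beta)\ell_i})=O_P(u^{-2})$. The second bound in (15) gives $A=O_P(1)$, so $\hat\alpha-\alpha=O_P(u^{\beta-1})$. $\square$

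***Proof of Proposition 5.*** Fix $(a,b)\in K$, and form $g_\theta$ with these parameters. Suppose that $g_\theta=g$ on $U$, and take an open disc in $U$ that misses the line $y=ax$. On this disc, (4) shows that $g(x,y)-x=\Lambda(z)$ depends only on the residual $z$. Homogeneity of $g$ gives
$$\Lambda(\lambda^{1-b}z)=\lambda\Lambda(z)\quad\text{for }\lambda\text{ near }1.$$
If $b=1$, then $\Lambda=0$. If $b<1$, then $\Lambda(z)|z|^{-d}$ is locally constant, and hence constant, where $d=(1-b)^{-1}$. Either case gives (8), a contradiction.

So $g_\theta$ and $g$ differ at some point of $U$. As $g$ is continuous and $g_\theta$ is lower semicontinuous, a small open disc $B$ about this point satisfies
$$\inf_Bg_\theta<\inf_Bg\qquad\text{or}\qquad\inf_{\overline B}g_\theta>\inf_Bg.$$
By (3), $P(LB)=n^{-\inf_Bg+o(1)}$. Proposition 1 gives the required error on $B$, uniformly over a neighbourhood of $(a,b)$. A finite cover of $K$ proves the first assertion.

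Now let $g(1,\cdot)$ be analytic on $(0,\infty)$, and suppose that $g(1,w)=1+\kappa|w-a|^d$ on an interval. The identity extends to a component of $(0,\infty)\setminus\{a\}$. Recall that $g(1,w)/w\to g(0,1)\in[1,\infty)$. If the component is unbounded, this forces $d=1$. If it is $(0,a)$, analyticity at $a$ forces $\kappa=0$ or $d\in\mathbb N$. In each case $g(1,\cdot)$ is a polynomial on $(0,\infty)$ with linear growth, so it is affine. $\square$

***Proof of Proposition 6.*** Since $G_\theta(z)\to0$ as $\theta\downarrow0$ for each $z$, we have $z_\theta\to\infty$. This proves the statement about small $\theta$.

Under either hypothesis, there are $z>0$ and $\varepsilon>0$ with $G_\theta(z)<1$ and $\alpha\nu+\nu^\beta z>\nu+1-\theta+2\varepsilon$. Choose $p=(s,w)$ with residual $z$, $s>\theta$ and $g(p)<1$. By (12), any small disc about $p$ contains a scaled exceedance with high probability. By continuity of $T$, the left side of (9) at $x_n$ then exceeds $(\nu+1-\theta+\varepsilon)L$ for all $(a,b)$ in a fixed neighbourhood of $(\alpha,\beta)$. The right side is at most
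$$x_n+\max_{i\le n}Y_i-u_n=\{\nu+1-\theta+o_P(1)\}L.\qquad\square$$

***Proof of Proposition 7.*** Fix $w\in(\alpha,1]$ and put $z=\theta^{1-\beta}(w-\alpha)$. By (M), $G_\theta(z)=\theta g(1,w)<1$. Let $z(p)$ denote the residual of $p$ under $(\alpha,\beta)$.

With high probability, the scaled exceedances lie in $[\theta/2,2]\times[-2,2]$. On this set, $T_{\hat\alpha,\hat\beta}(u_n/L;p)$ converges uniformly, in probability, to $\alpha\theta+\theta^\beta z(p)$. So, for small $\varepsilon>0$ and with high probability,
$$N_n\{s>\theta+\varepsilon,\ z(p)>z+\varepsilon\}\le k_nQ_n(w)\le N_n\{s\ge\theta-\varepsilon,\ z(p)\ge z-\varepsilon\}.$$
The infima of $g$ over these sets are $G_{\theta\pm\varepsilon}(z\pm\varepsilon)$. By (12) and continuity,
$$-u_n^{-1}\log Q_n(w)\to g(1,w)-1\quad\text{in probability}.$$
The left side is non-negative and non-decreasing in $w$, and the limit is continuous and tends to $0$ as $w\downarrow\alpha$. The convergence is therefore uniform over $w\le1$, with limit $g(1,w\vee\alpha)-1$.

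Substituting $x=cv_n$, the joint exceedance probability under (10) equals
$$\frac{v_n}2\int_1^\infty\exp\big[-v_n\,g(c,\,1\vee\alpha c)\{1+o_P(1)\}\big]\,dc,$$
where the error is uniform in $c$. The function $g(c,1\vee\alpha c)=\min_{y\ge1}g(c,y)$ is continuous, is at least $c$, and has minimum $1/\eta$ on $[1,\infty)$. So the expression equals $\exp[-v_n\{1/\eta+o_P(1)\}]$. $\square$

***Calculations for the examples.*** To verify (R), we construct a random function $\zeta(x)$, continuously differentiable in $x$, with the law of $Z$ given $X=x$. We check that $\zeta(x)$ has a non-degenerate limit, that $x\zeta'(x)\to0$, and that $|\zeta(x)|+|x\zeta'(x)|$ is dominated for large $x$ by a variable with finite fourth moment. Dominated convergence then gives (R).

For Table 1, values $z>(1-\alpha)\tau^{1-\beta}$ cannot minimise (5), since $x_*=\tau$ already at that point. Write the other positive values as $z=\tau^{1-\beta}m(c)$, where $m(c)=(1-\alpha c)c^{-\beta}$ and $1\le c<1/\alpha$. The objective in (5), divided by $\tau$, is then
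$$c+t^{-1}\psi\{t^{1-\beta}m(c)\}.\tag{16}$$
We check that (16) increases in $c$. The minimiser is then $z=\min\{z_\theta,(1-\alpha)\tau^{1-\beta}\}$, where $\psi(z_\theta\theta^{\beta-1})=1/\theta-1$. Substitution gives the table.

*Inverted logistic distribution.* Here $\delta=1/\xi$. Let $\tilde x,\tilde y$ be the values of $x,y$ on exponential margins, and put $r=(\tilde x^\delta+\tilde y^\delta)^\xi$. On those margins the density is
$$e^{-r}(\tilde x\tilde y)^{\delta-1}r^{1-2\delta}(r+\delta-1).$$
We have $\tilde y=y+\log2$ for $y\ge0$. For $y<0$, both $\tilde y$ and $d\tilde y/dy$ are within constant factors of $e^y$. So $-\log f=g+O\{\log(2+x+|y|)\}$ for $x\ge0$, which gives (A).

Next, $\psi(r)=(1+r^\delta)^\xi-1$ is strictly concave as a function of $r^\delta$. This gives (M), with $\gamma_0=\xi$. The derivative of (16) is $1-(1-\xi)c^{-\delta}(1+tc^{1-\delta})^{\xi-1}>0$.

The conditional survival function on exponential margins is $e^{\tilde x-r}(\tilde x/r)^{\delta-1}$. Let $E$ be standard exponential, and define $q>0$ and $\tilde Y$ by
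$$\tilde x(e^q-1)+(\delta-1)q=E,\qquad \tilde Y=\tilde x(e^{\delta q}-1)^\xi .$$
Then $\tilde Y$ has this conditional law. For $x\ge1$, the quantity $\Delta=\tilde x(e^q-1)$ lies in $[E/\delta,E]$ and tends to $E$. Since $(\tilde Y/\tilde x^\beta)^\delta=\tilde x\{(1+\Delta/\tilde x)^\delta-1\}$, we get
$$E^\xi\le\tilde Y/\tilde x^\beta\le1+E,\qquad \tilde Y/\tilde x^\beta\to(\delta E)^\xi .$$
Implicit differentiation gives
$$\frac{d\log\tilde Y}{d\log\tilde x}=1-\frac{1-e^{-q}}{1-e^{-\delta q}}\cdot\frac{\tilde xe^q}{\tilde xe^q+\delta-1},$$
which lies in $[0,1]$ and tends to $\beta$.

The map $\lambda:\tilde y\mapsto y$ is continuously differentiable, with $|\lambda(\tilde y)|\le\tilde y+(\log\tilde y)_-$ and $0<\tilde y\lambda'(\tilde y)\le1+\tilde y$. So $\zeta(x)=\lambda(\tilde Y)/x^\beta$ satisfies $\zeta\to(\delta E)^\xi$ and $x\zeta'\to0$. Both are dominated by a multiple of $1+E+|\log E|$.

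*Gaussian copula.* Let $\lambda$ now be the map from the Gaussian to the Laplace scale. It is odd and continuously differentiable, and Mills' ratio gives $\lambda'(q)=|q|+O\{1/(1+|q|)\}$. Hence $\lambda^{-1}(tx)/\sqrt t\to\operatorname{sgn}(x)\sqrt{2|x|}$ locally uniformly. The Jacobian contributes only logarithmic terms to $\log f$, so (A) follows.

Here $\psi(r)=(\sqrt{\rho^2+r}-\rho)^2/(1-\rho^2)$, so
$$\gamma(r)=(1-\rho^2)^{-1}\big(\sqrt{\rho^2+r}+\rho\big)^{-2},$$
and (M) holds. The function $\psi'$ is concave and increasing, with $\psi'(0)=0$. For $t\ge1$, it follows that
$$t^{-1/2}\psi'\{t^{1/2}m(c)\}\le\psi'(1-\rho^2)=(1+\rho)^{-1}.$$
Since $|m'(c)|\le(1+\rho^2)/2$, expression (16) is increasing.

Finally, let $N$ be centred Gaussian with variance $1-\rho^2$. For $x=\lambda(q)$, put
$$\Delta(q)=\lambda(\rho q+N)-\rho^2\lambda(q),\qquad \zeta(x)=\Delta(q)/\sqrt x.$$
For $q\ge0$, we have $|\Delta'(q)|\le C(1+|N|)$ for a constant $C$, and $\Delta'(q)\to\rho N$. Also $|\Delta(0)|\le C(1+N^2)$. Therefore
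$$\zeta\to\sqrt2\,\rho N,\qquad x\zeta'=\frac{\sqrt x\,\Delta'(q)}{\lambda'(q)}-\frac\zeta2\to0,$$
and both are dominated by a multiple of $1+N^2$. $\square$

## References

Davis, R. A., Mulrow, E., and Resnick, S. I. (1988). Almost sure limit sets of random samples in $\mathbb R^d$. *Advances in Applied Probability*, 20:573–599.

de Valk, C. (2016). Approximation and estimation of very small probabilities of multivariate extreme events. *Extremes*, 19:687–717.

Derrida, B. (1981). Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24:2613–2626.

Fougères, A.-L. and Soulier, P. (2012). Estimation of conditional laws given an extreme component. *Extremes*, 15:1–34.

Heffernan, J. E. and Tawn, J. A. (2004). A conditional approach for multivariate extreme values (with discussion). *Journal of the Royal Statistical Society, Series B*, 66:497–546.

Keef, C., Papastathopoulos, I., and Tawn, J. A. (2013). Estimation of the conditional distribution of a multivariate variable given that one of its components is large: Additional constraints for the Heffernan and Tawn model. *Journal of Multivariate Analysis*, 115:396–404.

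Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. *Biometrika*, 83:169–187.

Lugrin, T., Davison, A. C., and Tawn, J. A. (2019). Penultimate analysis of the conditional multivariate extremes tail model. arXiv:1902.06972.

Nolde, N. (2014). Geometric interpretation of the residual dependence coefficient. *Journal of Multivariate Analysis*, 123:85–95.

Nolde, N. and Wadsworth, J. L. (2022). Linking representations for multivariate extremes via a limit set. *Advances in Applied Probability*, 54:688–717.

Tendijck, S., Tawn, J. A., and Jonathan, P. (2022). Extremal characteristics of conditional models. arXiv:2202.11673.

Wadsworth, J. L. and Campbell, R. (2024). Statistical inference for multivariate extremes via a geometric approach. *Journal of the Royal Statistical Society, Series B*, 86:1243–1265.

Wadsworth, J. L. and Tawn, J. A. (2013). A new representation for multivariate tail probabilities. *Bernoulli*, 19:2689–2714.
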